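\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\sph}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\grad}{grad}

\title{\LARGE \bf The Existence of a Control Barrier Function\\ for a Safety Specification Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological necessary conditions can show that a control barrier function (CBF) does not exist. We prove that no algorithmic test of this kind, or of any other, is complete. For a vehicle moving in $\R^3$ with constant speed and bounded turn rate, we construct a fixed polyhedral environment in which it is undecidable whether some CBF has a compact, collision-free safe set containing a given closed curve of initial states. The problem remains undecidable with margins on the initial set, the obstacles, the inputs and the dynamics. The same holds for a controllable linear system on $\R^6$ with nonconvex polyhedral state constraints. The obstruction is a winding number on which every safe, continuous controller must perform a computation. In a second environment, a CBF exists for the $N$th initial curve exactly when the Collatz orbit of $N$ is bounded. In a third, a smooth time-varying controller is safe with positive clearance, but no CBF with compact safe set exists.
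\end{abstract}

\section{Introduction}
A control barrier function (CBF) converts a safety requirement into an inequality on the input \cite{ames}. In applications, the function is rarely given. One has a set $K$ of initial states and a set $O$ of permitted states, and one searches for a CBF whose safe set lies between them \cite{dawson}. When the search fails, one would like to know whether there was anything to find.

For stabilization, this question led to the necessary conditions of Brockett \cite{brockett} and Coron \cite{coron}, which continue to be refined \cite{kvalheim,christopherson,jongeneel}. Kvalheim and Koditschek obtained an analogue for safety \cite{kk}. De Sa and Ames then derived such conditions for strict and non-strict CBFs whose safe set is compact with nonzero Euler characteristic, and proposed using them to guide automated synthesis \cite{desa}. In the other direction, converse theorems produce a barrier function from a robustly safe closed loop \cite{ratschan} or from a suitable safe set \cite{mestres}.

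Can the necessary conditions be strengthened until they decide whether a specification has a CBF? If not, can one at least decide the cases that are not borderline? And does a CBF exist whenever a continuous controller, possibly time-varying, meets the specification with room to spare?

We answer all three questions in the negative, for smooth CBFs with compact safe sets. We do so for two fixed control-affine systems: a constant-speed vehicle among static obstacles in $\R^3$, and a controllable linear system on $\R^6$ with state constraints. Our main result, Theorem \ref{th:main}, builds a polyhedral constraint set from any Collatz-type map $G$ of the natural numbers. The constraints force the system to travel around a track. If a loop of states has winding number $N$ and completes one lap safely and continuously, then it returns with winding number $G(N)$. A CBF forces the residues of the resulting orbit to be eventually periodic, and an eventually periodic orbit yields a CBF. Undecidability (Theorem \ref{th:undec}) follows because such maps simulate register machines \cite{conway,minsky}.

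Undecidability is familiar in dynamics. On a compact state space, the usual constructions store data in the digits of one trajectory \cite{moore}, and the difficulty disappears when a tolerance is allowed \cite{asarin,gao}. Likewise, there are synthesis algorithms that are complete up to a tolerance when the controller may be discontinuous \cite{liliu}. Monniaux proves undecidability for invariants of linear programs that are required to be polyhedral \cite{monniaux}. The closest precedent for our result is the theorem of Franek and Kr\v{c}\'al that robust solvability of systems of equations is undecidable \cite{franek}, which rests on the extension problem for continuous maps \cite{cadek}. We also use topology to obtain robustness, but our mechanism is dynamical and needs only first homology. We borrow the device of a branched surface from Birman and Williams \cite{bw}.

Section II fixes definitions and recalls Collatz maps. Section III constructs the track. Section IV proves necessary and sufficient conditions for safety on it, derives the main theorems, and gives examples. Section V concludes.

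\section{Preliminaries}
Smooth means $C^\infty$. We write $\N=\{0,1,\dots\}$, $\sph=\R/2\pi\mathbb Z$, and $\DD$ for the open unit disc in $\CC$. The notation $A\Subset B$ means that $\overline A$ is a compact subset of $B$. The norm $\|\cdot\|$ of a curve is the largest of the supremum norms of its derivatives of orders $0,1,2$.

\subsection{Control Systems \& Barrier Functions}
A control system $\Sigma=(\U,\M,F)$ has equations $\dot p=F(p,u)$, with $p\in\M$ and $u\in\U$. Controllers take values in $\U$. Throughout, $\Sigma$ is one of the following two systems, and $\M$ carries the metric induced from $\R^6$.

\begin{example}[Vehicle]
The system $\Sigma_V$ has state $(q,v)\in\R^3\times\sph^2$, where $\sph^2$ is the unit sphere, and equations
\begin{align}
\dot q=v,\qquad \dot v=u-\langle u,v\rangle v .
\end{align}
Here $\U$ is the closed unit ball of $\R^3$. The paths $q(t)$ are the unit-speed curves of curvature at most one.
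\end{example}

\begin{example}[Linear system]
The system $\Sigma_L$ has state $(z,y,v)\in\CC^3=\R^6$ and equations
\begin{align}
\dot z=\ii z+u_1,\qquad \dot y=v,\qquad \dot v=u_2 ,
\end{align}
with $(u_1,u_2)\in\U=[-1,1]^4\subset\CC^2$. It is controllable.
\end{example}

We call an open subset of Euclidean space \emph{polyhedral} if it is a finite union of bounded open boxes with rational corners. For $\Sigma_V$, we call $O\subseteq\M$ polyhedral if $O=\Omega\times\sph^2$ with $\Omega\subset\R^3$ polyhedral. Thus only the position of the vehicle is constrained.

\begin{defn}
A smooth $h:\M\to\R$ with zero a regular value is a \emph{CBF} with safe set $\C=\{h\ge0\}$ if, for some increasing homeomorphism $\alpha$ of $\R$ fixing $0$,
\begin{align}
\sup_{u\in\U}dh_pF(p,u)\ge-\alpha(h(p)),\quad\forall p\in\C .
\end{align}
It is \emph{strict} if the inequality is strict. A \emph{specification} is a pair $(K,O)$ of a compact set and an open set containing it. It \emph{has a CBF} if there is a CBF with $\C$ compact and $K\subseteq\C\subseteq O$.
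\end{defn}

We obtain CBFs from Wilson's converse Lyapunov theorem \cite{wilson}. It states that a compact, asymptotically stable invariant set $\A$ of a smooth complete vector field $X$ has a smooth, proper function $V\ge0$ on its basin with $V^{-1}(0)=\A$ and $dV\,X<0$ off $\A$.

\begin{prop}\label{pr:wilson}
Let $\A\subset O$ be a compact, asymptotically stable invariant set for a smooth controller. If all closed-loop trajectories from $K$ stay in $O$ and converge to $\A$, then $(K,O)$ has a strict CBF.
\end{prop}
\begin{proof}
Restrict the closed-loop field $X$ to $O$, and multiply it by a positive function to make it complete. The basin of $\A$ contains $K$. Take $V$ as above and $c>\max_KV$. Let $\varrho$ be smooth and nondecreasing, equal to the identity on $[-\frac12,\infty)$ and constant on $(-\infty,-1]$. Then $h=\varrho(c-V)$ extends to $\M$ by a negative constant. Its safe set is $\C=\{V\le c\}$, and $dh\,X>-h$ on $\C$.
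\end{proof}

\subsection{Relaxed Notions of Safety}
Our negative results hold even if the system is given more authority. Fix $\delta>0$. A vector in $T_p\M$ is \emph{relaxed} if it lies within $\delta$ of $F(p,2\U)$. A \emph{relaxed trajectory} is a locally Lipschitz curve whose velocity is relaxed almost everywhere.

\begin{defn}
A \emph{continuous plan} for $(K,O)$ is a continuous map $x:K\times[0,\infty)\to O$ such that each $x(p,\cdot)$ is a relaxed trajectory starting at $p$.
\end{defn}

Every safe controller whose trajectories depend continuously on the initial state gives a continuous plan. The controller may depend on time or have memory.

\begin{defn}
A \emph{dynamic barrier} for $(K,O)$ consists of a manifold $\mathcal Z$, a point $\zeta_0\in\mathcal Z$, a smooth vector field $X$ on $\M\times\mathcal Z$ with relaxed $\M$-component, and a compact regular domain $\C$ such that
$K\times\{\zeta_0\}\subseteq\C\subseteq O\times\mathcal Z$ and $X$ points strictly inward at $\partial\C$.
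\end{defn}

Here a regular domain is a full-dimensional smooth submanifold with boundary. The case $\mathcal Z=\sph$ covers time-periodic strict CBFs, and a general $\mathcal Z$ covers controllers with internal states.

\begin{prop}\label{pr:dyn}
If $(K,O)$ has a CBF, strict or not, for the input set $\U$ or $2\U$, then it has a dynamic barrier. If it has a dynamic barrier, then it has a continuous plan.
\end{prop}
\begin{proof}
Near each point of $\partial\C$, some constant $u\in2\U$ satisfies $dh\,F(\cdot,u)>-\delta|dh|$. As $F$ is affine in $u$ and $\U$ is convex, a partition of unity gives a smooth $\kappa:\M\to2\U$ satisfying this inequality on $\partial\C$. Add to $F(\cdot,\kappa)$ a smooth field of norm at most $\delta$ that equals $\delta\grad h/|\grad h|$ on $\partial\C$. The sum points inward, and we take $\mathcal Z$ to be a point. For the second claim, project the flow of $X$ to $\M$.
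\end{proof}

\subsection{Collatz Maps}
\begin{defn}
A \emph{Collatz map} is a partial map $G$ of $\N$ of the form
\begin{align}
G(aj+\ell)=c_\ell\,j+d_\ell,\qquad j\in\N,\ \ell\in I,
\end{align}
where $\emptyset\ne I\subseteq\{0,\dots,a-1\}$ and $a\ge2$, $c_\ell\ge1$, $d_\ell\ge0$ are integers. The \emph{orbit} of $N$ is the sequence $N_k=G^k(N)$, and its \emph{residues} are $N_k\bmod a$. The orbit \emph{stops} if some residue is not in $I$.
\end{defn}

The next two facts are standard. The first is the encoding of Minsky and Conway \cite{minsky,conway}.

\begin{lem}\label{le:conway}
There is a Collatz map for which no decidable subset of $\N$ contains every $N$ whose orbit reaches a fixed point and no $N$ whose orbit stops.
\end{lem}
\begin{proof}
There are disjoint recursively enumerable sets that no decidable set separates \cite{rogers}. Take a register machine that accepts the first and rejects the second. Let it have states $0,\dots,n-1$ and registers $x_1,\dots,x_r$. Each instruction increments a register, or tests one and decrements it if it is positive.

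Choose distinct primes $p_1,\dots,p_r$, and encode a configuration in state $t$ by $N=nm+t$, where $m=\prod p_i^{x_i}$. Put $a=np_1\cdots p_r$. The residue of $N$ modulo $a$ determines $t$ and which $p_i$ divide $m$. One step replaces $N$ by $nmp_i+t'$, $nm/p_i+t'$ or $nm+t'$, which has the required form on each residue class. Put $G(N)=N$ in the accepting state, and omit the residues of the rejecting state from $I$.
\end{proof}

\begin{lem}\label{le:coprime}
Suppose every $c_\ell$ is coprime to $a$. If an orbit never stops and its residues are eventually periodic, then the orbit is eventually periodic.
\end{lem}
\begin{proof}
Let the residues have period $p$ from index $k_0$ on, and put $D_k=N_{k+p}-N_k$. For $k\ge k_0$ we have $aD_{k+1}=c_\ell D_k$ for some $\ell$. Hence every power of $a$ divides $D_{k_0}$, and $D_{k_0}=0$.
\end{proof}

\section{Computing with Loops of States}
Fix a Collatz map $G$. We first work with the model system $y''=w$, where $y,w\in\CC$ and the prime denotes differentiation in an angle $\theta$. Its state space is $J=\sph\times\DD\times\DD$, with the flat metric. The \emph{lift} of a curve $y$ is $\hat y(\theta)=(\theta,y(\theta),y'(\theta))$.

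\subsection{A Branched Surface}
Let $\Gamma\subset\CC$ be a figure eight formed by two oriented triangles $\mu,\nu$ that have rational vertices and meet only at their common vertex $0$. We represent $N$ by the loop $\mu\nu^N$. Let $\Gamma_I=I\times\Gamma$. Define $f,g:\Gamma_I\to\Gamma$ on the $\ell$th copy by
\begin{align}
f:\ \mu&\mapsto\mu\nu^{\ell}, & \nu&\mapsto\nu^{a},\\
g:\ \mu&\mapsto\mu\nu^{d_\ell}, & \nu&\mapsto\nu^{c_\ell},
\end{align}
at constant speed on each triangle. Both maps are onto. They send the loop $\mu\nu^j$ of that copy to $\mu\nu^N$ and $\mu\nu^{G(N)}$, respectively, where $N=aj+\ell$.

Fix smooth functions $s,b:[0,2\pi]\to[0,1]$ such that $s=0$ on $[0,1]$, $s=1$ on $[2\pi-1,2\pi]$, and $b>0$ exactly on $(1,2\pi-1)$. We shall use curves of the form
\begin{align}
A_0(1-s)+A_1s+A_2b+A_3\theta b,\qquad A_i\in\CC. \label{eq:form}
\end{align}
They are constant where $|\theta|\le1$ modulo $2\pi$.

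\begin{lem}\label{le:embed}
There is a continuous family $(Y_p)_{p\in\Gamma_I}$ of curves \eqref{eq:form} with $A_0=f(p)$ and $A_1=g(p)$ such that $p\mapsto(Y_p(\theta),Y_p'(\theta))$ is injective for each $\theta\in(1,2\pi-1)$.
\end{lem}
\begin{proof}
Take a piecewise linear embedding $\iota:\Gamma_I\to\R^3$ and put $(A_2,A_3)=B\iota(p)$, where $B:\R^3\to\CC^2$ is real linear. The Wronskian of $b$ and $\theta b$ is $b^2>0$. So, for fixed $p_1\ne p_2$ and $\theta$, a failure of injectivity imposes four independent affine conditions on $B$. The triples $(p_1,p_2,\theta)$ form finitely many manifolds of dimension at most three, on which these conditions vary smoothly. Hence almost every $B$ works.
\end{proof}

After scaling $\Gamma$ and $B$ by a small rational number, we have $\|Y_p\|\le\frac14$. Let $T\subset J$ be the union of the lifts of the $Y_p$. By Lemma \ref{le:embed}, $T$ is homeomorphic to $\Gamma\times[-1,1]$ with the cylinder $\Gamma_I\times[1,2\pi-1]$ attached by $f$ and $g$. We call $\{\ell\}\times\Gamma\times(1,2\pi-1)$ the \emph{branch} $\ell$.

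As $T$ is a finite CW complex, it is a neighborhood retract in $J$ \cite[Appendix]{hatcher}. Choose $\eta_0\in(0,\frac14)$ so that the open $\eta_0$-neighborhood $W$ of $T$ has a retraction $R:W\to T$ that changes $\theta$ by less than $\frac12$. The set $T_0=T\setminus\{\theta=\pi\}$ deformation retracts to $\Gamma$, so $H_1(T_0)=\mathbb Z[\mu]\oplus\mathbb Z[\nu]$.

\begin{prop}\label{pr:compute}
Let $H:\sph\times[0,\infty)\to W$ be continuous, with $H(\sigma,\theta)$ at angle $\theta$ modulo $2\pi$. Suppose $RH(\cdot,0)$ has class $[\mu]+N[\nu]$ in $T_0$, where $N\in\N$. Then the orbit of $N$ never stops, and $RH(\cdot,2\pi k+\pi)$ lies in the branch $N_k\bmod a$ for every $k$.
\end{prop}
\begin{proof}
For $\theta\in[\frac\pi2,\frac{3\pi}2]$, the loops $RH(\cdot,\theta)$ lie in the union of the branches. By connectedness, they lie in one branch $\ell\in I$, where they have a common class $n[\mu]+j[\nu]$. For $\theta\in[0,\frac\pi2]$ they lie in $T_0$. Comparing classes at $\frac\pi2$ by means of $f$ gives
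\begin{align*}
[\mu]+N[\nu]=n[\mu]+(aj+n\ell)[\nu].
\end{align*}
Thus $n=1$ and $N=aj+\ell$, so $j\ge0$ and $G(N)$ is defined. For $\theta\in[\frac{3\pi}2,2\pi]$ the loops again lie in $T_0$. Applying $g$, their class there is $[\mu]+G(N)[\nu]$. Now repeat the argument.
\end{proof}

\subsection{Lanes}
Obstacles constrain $y$ but not $y'$, and the sheets of $T$ may cross when $y'$ is forgotten. We therefore corrugate the sheets. A path of bounded curvature will then have to follow the corrugations, which determines its velocity up to a small error.

Let $\rho>0$ be small. Subdivide $\Gamma$ at rational points, including its corners, and then subdivide $\Gamma_I$. For $x\in\Gamma$, let $\lfloor x\rfloor$ be $x$ if $x$ is a vertex, and otherwise the initial vertex of the oriented edge containing $x$. For a vertex $p$ of $\Gamma_I$, obtain $P_p$ from $Y_p$ by replacing $f(p),g(p)$ with $\lfloor f(p)\rfloor,\lfloor g(p)\rfloor$. Take the subdivisions so fine that:
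\begin{enumerate}
\item $\|P_p-Y_p\|\le\rho$ for each vertex $p$, and $\|P_{p_1}-P_{p_2}\|\le\rho$ for adjacent vertices $p_1,p_2$;
\item $f$ and $g$ send each edge of $\Gamma_I$ to a path shorter than every edge of $\Gamma$.
\end{enumerate}
For an oriented edge from $p_1$ to $p_2$, put $m=\frac12(P_{p_1}+P_{p_2})$ and $r=\frac12(P_{p_1}-P_{p_2})$. The \emph{lanes} of this edge are the curves
\begin{align}
\theta\mapsto m(\theta)+e^{\ii t}r(\theta),\qquad t\in[0,\pi]. \label{eq:lane}
\end{align}
They have the form \eqref{eq:form}, join $P_{p_1}$ to $P_{p_2}$ as $t$ varies, and lie within $2\rho$ of $Y_{p_1}$. Let $T^\sharp$ be the union of the lifts of all lanes. It is compact, and it lies in $W$ for small $\rho$.

Let $\Gamma^\sharp$ be $\Gamma$ with each edge replaced by a semicircle, by the rule \eqref{eq:lane}. By item 2, the initial values of the lanes of an edge either are constant or trace one semicircle of $\Gamma^\sharp$ forward. The same holds for their final values. Every point of $\Gamma^\sharp$ is the initial value of a lane and the final value of a lane.

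\subsection{Confinement by Obstacles}
We now relate the model to $\Sigma$ through open sets $\M_0\subseteq\M_+\subset\M$ and a smooth map $\Phi:\M_+\to\sph\times\CC^2$.

For $\Sigma_V$, use the coordinates $(\theta,y)\in\sph\times\DD$ on a solid torus given by
\begin{align*}
q=\big((5+\operatorname{Re}y)\cos\theta,\ (5+\operatorname{Re}y)\sin\theta,\ \operatorname{Im}y\big).
\end{align*}
For states over this torus with $d\theta(v)\ne0$, put $\Phi(q,v)=(\theta,y,dy(v)/d\theta(v))$. Let $\M_0=\M_+$ consist of those with $d\theta(v)>0$. On this set $\Phi$ is a diffeomorphism onto $\sph\times\DD\times\CC$. If $\|y\|\le1$, then $|q'|\ge4$ and $|q''|\le9$, so the curvature of $q$ is at most $\frac9{16}$. The curvature vector is a smooth function of $(\theta,y,y',y'')$, and we use it as the input.

For $\Sigma_L$, let $\M_+=\{4<|z|<6\}$, $\M_0=\{\frac92<|z|<\frac{11}2\}$ and $\Phi=(\arg z,y,v)$. We use the inputs $u_1=(5-|z|)z/|z|$ and $u_2=y''$. Then $\dot\theta=1$, and $|z|$ tends monotonically to $5$.

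In both cases, a smooth feedback $w:J\to\overline\DD$ thus \emph{transfers} to a controller on $\M_0\cap\Phi^{-1}(J)$, whose trajectories $\Phi$ maps to those of $y''=w$. A compact, asymptotically stable invariant set of the model gives one for $\Sigma$. After multiplication by a cutoff, the controller extends smoothly to $\M$ without changing near any given compact subset of its domain.

\begin{prop}\label{pr:confine}
If $\rho$ is small enough, there are $\delta>0$, bounded open sets $O\Subset O^+\subset\M$, and an open set $W_0$ with $T^\sharp\subset W_0\Subset W$, such that:
\begin{enumerate}
\item $O$ is polyhedral and $\M_0\cap\Phi^{-1}(W_0)\Subset O$.
\item Every relaxed trajectory $x:[0,\infty)\to O^+$ avoids $\partial\M_+$. If it starts in $\M_+$, then $\Phi(x(t))\in W$ for all $t$, and $\dot\theta\ge\frac1{10}$ almost everywhere.
\end{enumerate}
\end{prop}
\begin{proof}
For $\Sigma_L$, take $O^+=\Phi^{-1}(W)$ and $\delta=\frac12$. Then $\dot\theta\ge1-(2\sqrt2+\delta)/4>\frac1{10}$. Choose any $W_0$, and cover the closure of $\M_0\cap\Phi^{-1}(W_0)$ by finitely many small boxes to obtain $O$.

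For $\Sigma_V$, let $S\subset\R^3$ be the compact set swept out by the lanes. Let $U$ be the open set of states over the solid torus with $|d\theta(v)|>\frac19$ and $\Phi\in W$. We claim that if $q:[0,1]\to S$ has unit speed and a $2$-Lipschitz derivative, then $(q(0),\dot q(0))\in U$.

Write $\theta(t),y(t)$ for the coordinates of $q(t)$, and $C$ for absolute constants. At each time, $|y-m(\theta)|=|r(\theta)|$ for one of the finitely many pairs $(m,r)$. Here we lift $\theta$ to $\R$, extend $m$ and $r$ by constants, and allow their translates by multiples of $2\pi$. For one such pair put $\xi(t)=y(t)-m(\theta(t))$, and regard $r$ as a function of $t$. Then $|\ddot\xi|\le C$ and $|r|,|\dot r|,|\ddot r|\le C\rho$.

The function $|\xi|^2-|r|^2$ has a Lipschitz derivative. Its first and second derivatives therefore vanish at almost every point of its zero set. At such a point,
\begin{align*}
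|\dot\xi|^2=|\dot r|^2+\langle r,\ddot r\rangle-\langle\xi,\ddot\xi\rangle\le C\rho,
\end{align*}
so $|\dot y-m'\dot\theta|\le C\sqrt\rho$. Unit speed gives $1\le7|\dot\theta|+C\sqrt\rho$. For small $\rho$, it follows that $|\dot\theta|\ge\frac18$ and that $\Phi(q,\dot q)$ is within $C\sqrt\rho<\eta_0$ of $T$. These two bounds hold at almost every time, and hence at $t=0$ by continuity. This proves the claim.

Let $\Omega^+$ be the open $\delta$-neighborhood of $S$, and put $O^+=\Omega^+\times\sph^2$. For small $\delta$, every relaxed trajectory $[0,1]\to O^+$ starts in $U$. Otherwise, letting $\delta\to0$ and applying the Arzel\`a--Ascoli theorem would give a curve contradicting the claim. Thus a relaxed trajectory that stays in $O^+$ forever stays in $U$, which misses $\partial\M_+$. Since $|\dot\theta-d\theta(v)|\le\delta/4$, item 2 follows for small $\delta$. Finally, take a polyhedral $\Omega$ with $S\subset\Omega\Subset\Omega^+$, put $O=\Omega\times\sph^2$, and take $W_0$ small.
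\end{proof}

\subsection{The Initial Sets}
Fix these objects. Call a curve $y$ \emph{good} if its lift lies in $W_0$ and $|y''|<1$. The lanes form a compact set of good curves. Fix a smooth $\chi:[0,2\pi]\to\R$ with $\chi(\theta)=\theta$ on $[0,1]$ and $\chi=0$ on $[2,2\pi]$. Choose a rational $\epsilon\in(0,1)$ so small that:
\begin{enumerate}
\item $W_0$ contains the $10\epsilon$-neighborhood of $T^\sharp$;
\item a lane remains good if each coefficient in \eqref{eq:form} is changed by at most $2\epsilon$ and $c\chi$ is added, for any $|c|\le\epsilon$.
\end{enumerate}

Let $\omega_N:\sph\to\Gamma^\sharp$ trace the semicircles of the loop $\mu\nu^N$, each at constant speed and in equal time. Compute a trigonometric polynomial $\gamma_N$ with coefficients in $\mathbb Q(\ii)$ and $|\gamma_N-\omega_N|<\epsilon$. Define $K_N\subset\M_0$ as the preimage under $\Phi$ of the loop
\begin{align}
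\sigma\mapsto\big(0,\ \gamma_N(\sigma),\ \epsilon e^{\ii\sigma}\big), \label{eq:K}
\end{align}
with $z=5$ in the case of $\Sigma_L$. The last coordinate makes $K_N$ an embedded circle. It is semialgebraic, with a description over $\mathbb Q$ computable from $N$.

Straight-line homotopies in $W\cap\{\theta=0\}$ take \eqref{eq:K} to $(0,\omega_N,0)$ and then to $\mu\nu^N$. Its image under $R$ therefore has class $[\mu]+N[\nu]$.

\section{Undecidable Obstructions for CBFs}
We now show that the safety of $K_N$ is governed by the orbit of $N$. We begin with necessary conditions, and then construct controllers.

\subsection{Necessary Conditions}
\begin{prop}\label{pr:nec}
If $(K_N,O^+)$ has a continuous plan, then the orbit of $N$ never stops. If it has a dynamic barrier, then the residues of the orbit are also eventually periodic.
\end{prop}
\begin{proof}
By Proposition \ref{pr:confine}, the trajectories of a plan stay in $\M_+$ and can be reparametrized by $\theta$, continuously in the initial state. Applying $\Phi$ gives a map $H$ as in Proposition \ref{pr:compute}. This proves the first claim.

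Now take a dynamic barrier. Every trajectory from $\C$ lies in $\Int\C$ for all positive times. By Proposition \ref{pr:confine}, $\C$ misses $\partial\M_+\times\mathcal Z$, so
\begin{align*}
\hat D=\C\cap(\M_+\times\mathcal Z)\cap\{\theta=0\}
\end{align*}
is compact. Following the flow for one lap defines a continuous map $P$ from $\hat D$ to $D=\hat D\cap\Int\C$. The set $D$ is a manifold, so the compact set $P(\hat D)$ meets only finitely many of its components.

For $k\ge1$, let $D_k$ be the component containing the connected set $P^k(K_N\times\{\zeta_0\})$. Since $P(D_k)\subseteq D_{k+1}$, each $D_k$ determines the next, and the sequence is eventually periodic. To a point of $D$, assign the branch containing the image under $R\Phi$ of its state half a lap later. This assignment is locally constant, and hence constant on $D_k$. By Proposition \ref{pr:compute}, its value there is $N_k\bmod a$.
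\end{proof}

\subsection{Time-Varying Controllers}
\begin{lem}\label{le:lap}
If $G(N)$ is defined, there are a diffeomorphism $\phi_N$ of $\sph$ and a smooth family $y_N(\sigma,\cdot)$, $\sigma\in\sph$, of curves \eqref{eq:form} with
\begin{align*}
y_N(\sigma,0)=\gamma_N(\sigma),\qquad y_N(\sigma,2\pi)=\gamma_{G(N)}(\phi_N(\sigma)).
\end{align*}
The coefficients of each curve are within $2\epsilon$ of those of a lane.
\end{lem}
\begin{proof}
Write $N=aj+\ell$. Follow $\mu\nu^j$ in the $\ell$th copy of $\Gamma$, running through the lanes of each edge. This gives a continuous loop of lanes. Its first two coefficients are $\omega_N\circ\psi_0$ and $\omega_{G(N)}\circ\psi_1$, where $\psi_0,\psi_1$ are monotone circle maps of degree one. Approximate these uniformly by diffeomorphisms $\tilde\psi_0,\tilde\psi_1$. Replace the two coefficients by $\gamma_N\circ\tilde\psi_0$ and $\gamma_{G(N)}\circ\tilde\psi_1$, and smooth the other two. Finally, reparametrize by $\tilde\psi_0^{-1}$.
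\end{proof}

Suppose the orbit of $N$ never stops. Concatenate the families $y_{N_k}$ by means of the maps $\phi_{N_k}$, and add $\epsilon e^{\ii\sigma}\chi$ on the first lap. We obtain a smooth family
\begin{align}
y:\sph\times[0,\infty)\to\CC \label{eq:family}
\end{align}
whose lift starts at \eqref{eq:K}. Its laps lie in a compact set of good curves, so they remain good under uniformly $C^2$-small perturbations. On the \emph{collar} $\sph\times[0,1]$ we have
\begin{align}
y(\sigma,\theta)=\gamma_N(\sigma)+\epsilon\theta e^{\ii\sigma}, \label{eq:collar}
\end{align}
and the lift of the collar is embedded. Off the collar, $y'=0$ wherever $|\theta|\le1$ modulo $2\pi$.

To turn a family into a feedback, we need its trajectories to be disjoint. We use the following form of \emph{general position}. Consider four real equations in at most three unknowns, depending smoothly on a perturbation in an open subset of a Fr\'echet space. If the differential with respect to the perturbation is everywhere onto, then the equations have no solution for a residual set of perturbations. Indeed, on a compact set of unknowns, having no solution is an open condition. It is dense by parametric transversality in a finite-dimensional space of perturbations \cite[Ch. 3]{hirsch}.

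We perturb by smooth functions that vanish on the collar and have all derivatives bounded. The lift fails to be an injective immersion only if
\begin{align}
\hat y(\sigma_1,\theta)=\hat y(\sigma_2,\theta+2\pi k)\quad\text{or}\quad \partial_\sigma(y,y')=0, \label{eq:bad}
\end{align}
where $k\in\mathbb Z$ and the two points are distinct and not both in the collar. For each $k$, these are systems of four equations in at most three unknowns. Each can be varied freely by changing $y$ near one point off the collar. Hence a generic small perturbation makes $\hat y$ an injective immersion.

\begin{prop}\label{pr:tv}
If the orbit of $N$ never stops, then a smooth time-varying controller keeps all trajectories from $K_N$ in a compact subset of $O$.
\end{prop}
\begin{proof}
Perturb \eqref{eq:family} as above. It defines a smooth family $x(\sigma,t)$ of trajectories of $\Sigma$ in $\M_0\cap\Phi^{-1}(W_0)$, with inputs $u(\sigma,t)\in\Int\U$. The map $(\sigma,t)\mapsto(x(\sigma,t),t)$ is a proper injective immersion. So $u$ extends from its image to a smooth map $\M\times[0,\infty)\to\U$.
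\end{proof}

\subsection{Strict CBFs}
We use one tracking law twice. Given a reference curve $\bar y$ and a smooth nondecreasing gain $\lambda(\theta)>0$, put
\begin{align*}
E_1=\lambda(y-\bar y),\qquad E_2=E_1+y'-\bar y',
\end{align*}
and $Q=|E_1|^2+|E_2|^2$. Under the input $w=\bar y''-2\lambda E_2$,
\begin{align}
Q'&=-2\lambda Q+2\tfrac{\lambda'}{\lambda}\langle E_1,E_1+E_2\rangle\notag\\
&\le\big(-2\lambda+3\tfrac{\lambda'}{\lambda}\big)Q. \label{eq:track}
\end{align}
Now suppose the lifts of a family of reference curves form an embedded surface with compact slices $\{\theta=\text{const}\}$. Let $V$ be the minimum of $Q$ over the slice. Near the surface, the minimizer is unique and smooth, and using it as $\bar y$ defines a smooth \emph{tracking feedback}. Under this feedback $V$ also satisfies \eqref{eq:track}, because $V\le Q$ for a fixed reference, with equality at the instant when that reference is the minimizer.

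The first application thickens the initial set by an amount that is independent of the fate of the orbit. Put
\begin{align*}
\LL=\{(\theta,y,y')\in J:\ |\theta|\le\tfrac12,\ |y'|\ge\tfrac\epsilon2\}.
\end{align*}

\begin{lem}\label{le:funnel}
One can compute a rational $r_N>0$ with the following property. Let $K_N^+$ be the closed $r_N$-neighborhood of $K_N$. Then $K_N^+\subset\M_0$. Moreover, given any $\eta>0$, any smooth feedback $w:J\to\overline\DD$ can be changed on a compact subset of $\Int\LL$, remaining smooth and $\overline\DD$-valued, so that the trajectories from $\Phi(K_N^+)$ stay in $W_0$ until $\theta=\frac12$ and are then within $\eta$ of the lift of \eqref{eq:collar} at $\theta=\frac12$.
\end{lem}
\begin{proof}
Use the lines \eqref{eq:collar} as references for $|\theta|<\frac12$, with $\tau=\frac12-\theta$ and $\lambda=4/\tau$. In the coordinates $(\lambda y,\lambda y+y')$, the function $V$ is the squared distance to a closed curve $\xi(\sigma)$. Since $\bar y'=\epsilon e^{\ii\sigma}$, this curve satisfies
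\begin{align*}
|\xi(\sigma_1)-\xi(\sigma_2)|\ge\tfrac\epsilon3\operatorname{dist}(\sigma_1,\sigma_2),\qquad|\partial_\sigma^2\xi|\le B_N/\tau,
\end{align*}
where $B_N$ is an integer computable from $\gamma_N$. A chord of length $d$ thus ends within $9B_Nd^2/(2\epsilon^2\tau)$ of the tangent line at its start. By Federer's criterion \cite[Thm. 4.18]{federer}, a bound of the form $d^2/(2d_0)$ makes nearest points unique at distances less than $d_0$. They are then smooth, by the implicit function theorem.

Put $\rho_N=\min\{\epsilon/8,\epsilon^2/(9B_N)\}$. The tracking feedback is defined on the funnel $\{\sqrt V<\rho_N\tau^2\}$, where its norm is at most $8\rho_N<1$. The funnel lies in $W_0\cap\Int\LL$. By \eqref{eq:track}, $V'\le-5V/\tau$, so $V/\tau^4$ is nonincreasing. Take $r_N=c\rho_N$ with $c$ a small rational constant independent of $N$. Then $K_N^+\subset\M_0$, and $\Phi(K_N^+)$ lies in $\{|\theta|\le\frac14,\ \sqrt V\le\frac12\rho_N\tau^2\}$.

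Combine $w$ convexly with the tracking feedback, using a cutoff that is compactly supported in the funnel and equals one on
\begin{align*}
\{-\tfrac14\le\theta\le\tfrac12-\eta',\ \sqrt V\le\tfrac12\rho_N\tau^2\}.
\end{align*}
The trajectories stay in this set until $\theta=\frac12-\eta'$, and move by $O(\eta')$ in the remaining time. Take $\eta'$ small.
\end{proof}

\begin{prop}\label{pr:cbf}
If the orbit of $N$ is eventually periodic, then $(K_N^+,O)$ has a strict CBF.
\end{prop}
\begin{proof}
We build an attracting torus from the periodic part of the orbit, and then steer the initial set into its basin. All perturbations below are so small that the curves remain good and, off the collar, satisfy $|y'|<\frac\epsilon2$ wherever $|\theta|\le1$ modulo $2\pi$.

\underline{Torus}: choose $k_0,p\ge1$ with $N_{k_0+p}=N_{k_0}$. Glue the families $y_{N_k}$, $k_0\le k<k_0+p$, cyclically by the maps $\phi_{N_k}$. This gives a family parametrized by a torus. By general position applied to \eqref{eq:bad}, after a perturbation its lift is an embedded torus $\A$. It misses $\LL$ and the lift of the collar.

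The tracking feedback for $\A$ with $\lambda=1$ has norm less than one near $\A$. After a cutoff, we obtain a smooth $w_0:J\to\overline\DD$ and a neighborhood $\mathcal N=\{V<c\}\subset W_0\setminus\LL$ of $\A$ on which $V'=-2V$. Write $\varphi_t$ for the forward flow of $w_0$ on $\mathcal N$.

\underline{Approach}: restrict \eqref{eq:family} to $\theta\le L=2\pi(k_0+1)$. On its last lap, add $s$ times the perturbation just made to that lap of the torus. The lift now ends in $\A$. Perturb once more, keeping the collar fixed and the final loop inside $\mathcal N$. Let $A$ be the image of the lift and $E$ its final loop. We claim that generically:
\begin{enumerate}
\item $A$ is an embedded annulus;
\item $A\cap\A=\emptyset$;
\item $A\cap\varphi_t(E)=\emptyset$ for all $t>0$.
\end{enumerate}
Item 1 is again \eqref{eq:bad}. For item 2, the unknowns are $(\sigma,\theta)$ off the collar and a point of the one-dimensional slice of $\A$. For item 3, we must exclude
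\begin{align*}
\hat y(\sigma_1,\theta)=\varphi_t(\hat y(\sigma_2,L)),\qquad t=\theta+2\pi k>0 .
\end{align*}
If $(\sigma_1,\theta)\ne(\sigma_2,L)$, these four equations can be varied freely by changing $y$ near $(\sigma_2,L)$, since $\varphi_t$ is a local diffeomorphism between slices. If the two points agree, a solution is a periodic point of $\varphi$. It lies in $\A$, contrary to item 2.

\underline{Feedback}: extend $y''$ from $A$ to a smooth $w_1:J\to\overline\DD$. Let $A_\eta$ be the part of $A$ with parameter $\theta\le L-\eta$. Let $w$ be a smooth convex combination of $w_0$ and $w_1$ that equals $w_1$ on $A_\eta$ and $w_0$ outside the $\frac\eta2$-neighborhood of $A_\eta$. For small $\eta$ we have $w=w_0$ near $\A$, so $\A$ is asymptotically stable. The trajectories from \eqref{eq:K} follow $A$ until $L-\eta$, and then stay within $O(\eta)$ of $E$ until $L$.

We claim that, for small $\eta$, they follow $\varphi$ from then on. Otherwise there are $\eta_n\to0$, points $x_n\to x\in E$ at angle $0$, and $t_n\ge0$ such that $\varphi_{t_n}(x_n)$ is within $\eta_n/2$ of a point $a_n\in A_{\eta_n}$. We may assume $t_n\to t\in[0,\infty]$. The case $t=\infty$ contradicts item 2, and $0<t<\infty$ contradicts item 3. If $t=0$, then $a_n\to x$. By item 1, the parameter $\theta_n\le L-\eta_n$ of $a_n$ tends to $L$. The angles of $a_n$ and $\varphi_{t_n}(x_n)$ then differ by $t_n+L-\theta_n\ge\eta_n$, a contradiction.

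\underline{Thickening}: under $w$, the trajectories from the collar at $\theta=\frac12$ stay in $W_0$, never return to $\LL$, and converge to $\A$. By continuous dependence and stability of $\A$, the same holds for all nearby points at that angle. Now change $w$ as in Lemma \ref{le:funnel}. This does not affect those trajectories or a neighborhood of $\A$. All trajectories from $\Phi(K_N^+)$ then stay in $W_0$ and converge to $\A$. Transfer $w$ to $\Sigma$, and apply Propositions \ref{pr:confine} and \ref{pr:wilson}.
\end{proof}

\subsection{Main Results}
\begin{theo}\label{th:main}
Let $\Sigma$ be $\Sigma_V$ or $\Sigma_L$, and let $G$ be a Collatz map. There are $\delta>0$, a polyhedral set $O$, a bounded open set $O^+\Supset O$, and embedded circles $K_N$ with closed $r_N$-neighborhoods $K_N^+\subset O$, such that the following hold for all $N\in\N$. A semialgebraic description of $K_N$ and the rational number $r_N>0$ are computable from $N$.
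\begin{enumerate}
\item Each state in $K_N$ has a trajectory that stays in $O$ forever.
\item If the orbit of $N$ is eventually periodic, then $(K_N^+,O)$ has a strict CBF.
\item If the orbit never stops, then a smooth time-varying controller keeps all trajectories from $K_N$ in a compact subset of $O$.
\item If the orbit stops, then $(K_N,O^+)$ has no continuous plan.
\item If $(K_N,O^+)$ has a CBF or a dynamic barrier, then the orbit never stops and its residues are eventually periodic.
\end{enumerate}
\end{theo}
\begin{proof}
For item 1, take a lane starting at $\omega_N(\sigma)$, change its first coefficient to $\gamma_N(\sigma)$, and add $\epsilon e^{\ii\sigma}\chi$. This good curve ends at a point of $\Gamma^\sharp$, from which it can be continued by lanes forever. Items 2 and 3 are Propositions \ref{pr:cbf} and \ref{pr:tv}. Items 4 and 5 follow from Propositions \ref{pr:dyn} and \ref{pr:nec}.
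\end{proof}

\begin{theo}[Undecidability with margins]\label{th:undec}
For each of $\Sigma_V$ and $\Sigma_L$, the objects of Theorem \ref{th:main} can be chosen so that no algorithm with input $N$ always halts and answers:
\begin{enumerate}
\item yes, whenever $(K_N^+,O)$ has a strict CBF;
\item no, whenever $(K_N,O^+)$ has no continuous plan.
\end{enumerate}
In particular, for one fixed polyhedral set $O$, it is undecidable whether $(K_N,O)$ has a CBF. The same is true for strict CBFs, for dynamic barriers, and for smooth safe controllers, whether time-invariant or time-varying.
\end{theo}
\begin{proof}
Take $G$ from Lemma \ref{le:conway}. By items 2 and 4 of Theorem \ref{th:main}, the set of inputs on which such an algorithm answers yes would contradict that lemma. Each listed property holds in case 1, since a strict CBF gives a smooth safe controller by a partition of unity. Each implies a continuous plan, and so fails in case 2.
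\end{proof}

The algorithm in Theorem \ref{th:undec} may answer arbitrarily in borderline cases. Case 2 says that safety remains impossible after shrinking the initial set, enlarging the permitted set, doubling the input bound, and granting actuation of size $\delta$ in every direction. Only the first of these margins depends on $N$.

One might settle for an \emph{obstruction test}: an algorithm that need not halt, but that halts only if no strict CBF exists. A search through any recursively enumerable list of checkable necessary conditions is such a test.

\begin{cor}\label{co:tests}
For the specifications $(K_N,O)$ of Theorem \ref{th:undec}:
\begin{enumerate}
\item Every obstruction test misses infinitely many $N$ for which no strict CBF exists.
\item Whenever a strict CBF exists, there is one that is polynomial near its safe set. No computable function of $N$ bounds the least degree of such a polynomial.
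\end{enumerate}
\end{cor}
\begin{proof}
Call a polynomial $h$ a \emph{certificate} if there is a union $\C$ of connected components of $\{h\ge0\}\cap\M$ that is compact, satisfies $K_N\subseteq\C\subseteq O$, and has $\max_{u\in\U}dh\,F>0$ on $\C\cap\{h=0\}$. A certificate becomes a strict CBF after it is made negative away from $\C$, since a linear $\alpha$ of large slope suffices by compactness. Conversely, a strict CBF that is polynomial near its safe set gives a certificate of the same degree. Any strict CBF gives a certificate, by adding a small positive constant and approximating in $C^1$ near $\overline O$.

For each degree, the existence of a certificate is decidable. Indeed, semialgebraic triviality, which is effective, describes the components of $\{h\ge0\}\cap\M$ uniformly in the coefficients of $h$, and the remaining conditions are first-order \cite{bpr}. A computable degree bound would therefore decide the existence of a strict CBF. So would an obstruction test with finitely many misses, run in parallel with a search over degrees. Both contradict Theorem \ref{th:undec}.
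\end{proof}

\subsection{Examples}
\begin{example}[The Collatz problem]
Let $G(2j)=j$ and $G(2j+1)=3j+2$. This is the usual map sending even $N$ to $N/2$ and odd $N$ to $(3N+1)/2$. Lemma \ref{le:coprime} applies, and an orbit is bounded exactly when it is eventually periodic. Theorem \ref{th:main} gives one polyhedral environment in $\R^3$ in which $(K_N,O)$ has a CBF if and only if the Collatz orbit of $N$ is bounded. The assertion that every $K_N$ has a CBF is thus equivalent to the divergent trajectories conjecture \cite{lagarias}.
\end{example}

\begin{example}[Safety without a barrier]\label{ex:gap}
Let $G(2j)=3j$ and $G(2j+1)=3j+2$. The orbit $1,2,3,5,8,\dots$ is strictly increasing. By Theorem \ref{th:main}, a smooth time-varying controller keeps the trajectories from $K_1$ a positive distance from the obstacles for all time. For the vehicle, their curvature is at most $\frac9{16}$. By Lemma \ref{le:coprime}, however, the residues are not eventually periodic. So $(K_1,O^+)$ has no CBF and no dynamic barrier.
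\end{example}

\subsection{Comparison with Brockett-like Conditions}
\begin{table}[t]
\centering
\caption{Safety of $(K_N,O)$ when each $c_\ell$ is coprime to $a$.}
\begin{tabular}{|c|c|c|c|}
\hline
Orbit of $N$ & Safe path from & Smooth time-varying & CBF\\
 & each state & controller & \\
\hline\hline
Stops & yes & no & no\\
Unbounded & yes & yes & no\\
Eventually periodic & yes & yes & yes\\
\hline
\end{tabular}
\label{tab}
\end{table}
The conditions of \cite{kk,desa} concern a proposed safe set $\C$, and they come from the zeros of vector fields. They apply when the Euler characteristic of $\C$ is nonzero. The vehicle has no equilibria, so for it they rule out all such sets and say nothing about the others. Proposition \ref{pr:nec} instead rules out every safe set between $K_N$ and $O^+$ at once.

Table \ref{tab} shows two distinct obstructions. In the first row, each state can be kept safe, but not continuously in the state. In the second, every obstruction to a continuous choice of safe trajectories vanishes. What fails is that a compact safe set has only finitely many components in which to record the progress of the computation.

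These results do not affect the verification of a given polynomial candidate, which is decidable. Nor do they rule out discontinuous or hybrid controllers, which can cut the loop of states.

\section{Conclusion}
We showed that polyhedral constraints can force every safe, continuous controller of a constant-speed vehicle in $\R^3$, or of a linear system on $\R^6$, to iterate a prescribed Collatz map. Consequently, the existence of a CBF with compact safe set for a specification is undecidable, even with margins, and no algorithmic list of necessary conditions is complete. Our environments are specially built, and our initial sets are closed curves or their thin neighborhoods. The arguments do not settle the cases of convex initial sets, of the planar vehicle, or of state spaces of dimension at most four.

\end{document}
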